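# THE VALUE OF ALIGNMENT: MINIMAX SIMPLE REGRET UNDER ELICITED PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preferences elicited from a language model can be turned into a Gaussian-process prior for black-box optimization. A recent theorem shows that, under an alignment condition, such a prior does not enlarge the standard GP-LCB bound on the regret of the best evaluated point. That result compares two upper bounds. We study the minimax value of the same regret over the aligned objectives. For every continuous kernel and every elicited prior, a one-step coefficient determines the required budget, up to a factor of four in accuracy and a logarithmic covering factor. For Matérn kernels on any compact domain, we obtain the asymptotic regret for every elicited prior, up to constants that depend only on the kernel. For the squared-exponential kernel on $[0,1]^d$, alignment improves the minimax exponent whenever the zero function violates the condition. The regret after $N$ evaluations is then $\tilde O(N^{-1/2-2/d-1/(2d(p-1))})$, where $p\ge 1+d/2$ bounds the order of flatness at a minimizer. This exponent is sharp for even $p$. The explicit rates are polynomially smaller than the best information-gain bounds.

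## 1 INTRODUCTION

When each evaluation of an objective is expensive, information available before the first evaluation may save part of the budget. Anonymous (2026), which we call the source paper, obtains such information as pairwise preferences from a language model and encodes it in a Gaussian-process (GP) prior.

Theorem 1 of that paper concerns the regret of the best evaluated point. It bounds this regret for GP-LCB by $U_{\rm pref}(N)$ under the elicited prior and by $U_0(N)$ under the reference prior. If the objective satisfies an alignment condition, then $U_{\rm pref}(N)\le U_0(N)$. Both bounds have order $\gamma_N/\sqrt N$, where $\gamma_N$ is the maximum information gain.

Other algorithms reach $\sqrt{\gamma_N/N}$ up to logarithms (Vakili et al., 2021; Ma & Scarlett, 2026). This is $N^{-\nu/(2\nu+d)}$ for Matérn-$\nu$ kernels and $N^{-1/2}$, up to logarithms, for the squared-exponential (SE) kernel (Janz et al., 2026). Substituting one of these algorithms would still leave a comparison between upper bounds. **We instead ask for the smallest regret that any policy can guarantee under the hypotheses of the source theorem.**

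The main difficulty is that a policy succeeds once it evaluates a good point, even if noise prevents it from recognizing that point. The regret therefore depends on the geometry of the possible minimizers, which information gain does not record. Our contributions are as follows.

- **A characterization for every kernel and prior.** We give finite-budget upper and lower bounds in terms of one coefficient. The resulting policy competes with the actual worst-case performance of every other policy on the aligned objectives.
- **The value of each prior for Matérn kernels.** The elicited prior enters the asymptotic minimax regret through one number, which we call the plateau capacity. The bounds have no logarithmic gap.
- **A strict polynomial gain for the SE kernel.** For the kernel used in the source paper, a test involving only the prior and the initial data shows when alignment improves the minimax exponent.

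## 2 Problem Setup

Let $\mathcal X\subseteq Q=[0,1]^d$ be nonempty and compact. Evaluating $x_t$ returns $z_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. As in the source theorem, we condition on the elicited prior and on $n_0\ge0$ initial observations. With $\Delta_f(x)=f(x)-\min_{\mathcal X}f$, define

$$S_N=\min_{t\le n_0+N}\Delta_f(x_t),\qquad \mathcal R_N(\mathcal F)=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\mathbb E S_N .$$

Policies may be adaptive and randomized. Our $S_N$ is the quantity $S_{n_0+N}$ of the source theorem.

Let $k_0$ be the reference kernel. Its reproducing kernel Hilbert space (RKHS) on $\mathcal X$ is $\mathcal H$, with norm $\|\cdot\|$. For a set $\mathcal Z$ of $m$ inducing points, write $k_0(\mathcal Z,\mathcal Z)=LL^\top\succ0$, $\phi(x)=L^{-1}k_0(\mathcal Z,x)$ and $v_f=L^{-1}f(\mathcal Z)$. An *elicited prior* is a GP with mean and covariance

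$$\phi(x)^\top\hat v,\qquad k_0(x,x')-\phi(x)^\top(I-D^{-1})\phi(x'),$$

where $\hat v\in\mathbb R^m$ and $D\succeq I$. This includes every prior built by the source method.

For $j\in\{0,{\rm pref}\}$, let $\bar v_j$ and $\Sigma_j$ be the posterior mean and covariance of $v_f$ given the initial data. Equation (16) of the source paper gives $0\prec\Sigma_{\rm pref}\preceq\Sigma_0\preceq I$. Put $E_j(f)=(v_f-\bar v_j)^\top\Sigma_j^{-1}(v_f-\bar v_j)$. The alignment condition is

$$E_{\rm pref}(f)\le qE_0(f),\qquad q\in[0,1). \tag{1}$$

Let $\mathcal B=\{f:\|f\|\le B\}$, and let $\mathcal A_q$ consist of the members of $\mathcal B$ that satisfy (1).

A nonempty class is *admissible* if it has the form $\{f\in\mathcal B:f(\mathcal Z)\in\mathcal C\}$, with $\mathcal Z$ finite and $\mathcal C$ closed and convex. The ball $\mathcal B$ is admissible. So is every nonempty $\mathcal A_q$, because $E_{\rm pref}-qE_0$ is a convex quadratic in $v_f$.

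We write $|\cdot|$ for the Euclidean norm, and $\|u\|_{C^2}$ for the largest supremum on $Q$ of the absolute value of a partial derivative of order at most two.

## 3 Method

We use three query rules. The first applies to every kernel, and the other two exploit smoothness. Ties between minimizers are broken lexicographically.

### 3.1 Hit-or-Learn Queries

Fix a class $\mathcal F\subseteq\mathcal B$ and an accuracy $r>0$. Let $\mathcal G\subseteq\mathcal X$ be a smallest set that contains, for each $f\in\mathcal F$, a point $a$ with $\Delta_f(a)\le r$. Call such a pair $(a,f)$ *valid*, and put $\Lambda_r=|\mathcal G|$. Let $\kappa^2=\max_x k_0(x,x)$, $K=\kappa B$ and $\bar\sigma^2=\sigma^2+K^2$.

The policy keeps a probability vector $w$ on $\mathcal G$, initially uniform. An action is a triple

$$(x,c,\theta)\in\mathcal U=\mathcal X\times[-K,K]\times[-K/\bar\sigma^2,K/\bar\sigma^2]^{\mathcal G}.$$

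The policy evaluates $x$, observes $z$, and updates its weights by

$$w'(a)\propto w(a)\xi_a,\qquad \xi_a=\exp\{\theta_a(z-c)-\bar\sigma^2\theta_a^2/2\}.$$

The loss of an action against a valid pair is

$$J_w(x,c,\theta;a,f)=\mathbf 1\{\Delta_f(x)>4r\}\ \mathbb E_{z\sim\mathcal N(f(x),\sigma^2)}\sqrt{w(a)/w'(a)}. \tag{2}$$

Each action is drawn from a distribution that minimizes the worst-case expected loss, to the tolerance specified in Appendix B.1.

### 3.2 Proximal Queries

Let $F$ be a continuous surrogate on a compact set $Y$. The *proximal point* with center $y$ and weight $\lambda$ minimizes

$$F(x)+\tfrac\lambda2|x-y|^2\quad\text{over }x\in Y. \tag{3}$$

Evaluating the proximal points of a grid of centers gives an error that is quadratic in the grid spacing. For Matérn kernels, we first locate $f$ in a small neighborhood of a known function $g$. We then make proximal queries near the minimizers of $g$ (Appendix B.3).

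### 3.3 Paired Queries

For the SE kernel on $Q$, half of the budget is used to fit a polynomial $F$ with $C^2$ error at most $\varepsilon$. A quarter is used for proximal queries on the facets of $Q$. Put $\lambda=2\varepsilon$ and

$$E=\{x\in Q:|\nabla F(x)|\le\varepsilon,\ F(x)\le\min_QF+2\varepsilon\},\qquad W_t=\{x\in Q:\operatorname{dist}(x,E)\le2\sqrt t\}.$$

The remaining budget is spent on independent trials, each with two steps.

1. Draw $y$ uniformly from $[-2,3]^d$ and evaluate its proximal point on $Q$.
2. If $E\neq\varnothing$, draw $t$ uniformly from $\{2^{-i}:0\le i\le3\log_2N\}$ and $x$ uniformly from $W_t$. Among representations of $x$ as a convex combination of $d+2$ points of $Q$, choose one minimizing the weighted average of $F+\frac\lambda2|\cdot|^2$. Evaluate these points.

## 4 Theoretical Analysis

We consider three questions: 1) how many evaluations an arbitrary aligned class requires; 2) how this number depends on the prior for Matérn kernels; and 3) whether alignment can change the exponent. Proofs are in Appendix B.

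**Assumption 1** (Setting of the source theorem). The kernel $k_0$ is continuous, $f\in\mathcal B$ for a known $B>0$, and the prior is fixed before any evaluation.

For a class $\mathcal F$, define the *hit-or-learn coefficient*

$$\mathsf c_r(\mathcal F)=\inf_\Pi\ \sup_{x\in\mathcal X}\ \max\Big\{\Pi\big(\Delta_f(x)\le r\big),\ \frac{\operatorname{Var}_\Pi f(x)}{\sigma^2}\Big\}, \tag{4}$$

where $\Pi$ ranges over probability distributions on $\mathcal F$. Put $\chi=\bar\sigma^2/\sigma^2=1+\kappa^2B^2/\sigma^2$.

**Theorem 1.** *Under Assumption 1, let $\mathcal F\subseteq\mathcal B$ be nonempty, closed and convex, and let $r>0$.*

*(a) If $4(N+n_0)\mathsf c_r(\mathcal F)<1$, then every policy has $\mathbb P(S_N>r)\ge1/2$ for some $f\in\mathcal F$.*

*(b) For every $f\in\mathcal F$ and $N\ge1$, the policy of Section 3.1 satisfies*

$$\mathbb P(S_N>4r)\le\sqrt{\Lambda_r}\,\exp\Big(-\frac{N\,\mathsf c_r(\mathcal F)}{20\chi}\Big).$$

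Suppose that some policy reaches regret $r$ in $N$ evaluations, with probability above $1/2$, throughout $\mathcal A_q$. It may be GP-LCB with any prior and any tuning. By Theorem 1, our policy then reaches $4r$ with probability $1-\delta$ in $\lceil80\chi(N+n_0)\log(\sqrt{\Lambda_r}/\delta)\rceil$ evaluations. For a Hölder-continuous kernel, a net of $\mathcal X$ gives $\log\Lambda_r=O(\log(1/r))$ as $r\to0$, uniformly over priors.

We next make the dependence on the prior explicit. For a Matérn-$\nu$ kernel, define the *plateau capacity*

$$\mathsf V(\mathcal A)=\sup_{g\in\mathcal A}\mathsf v(g),\qquad \mathsf v(g)=\operatorname{vol}\big(\arg\min_{\mathcal X}g\big)\,\big(B^2-\|g\|^2\big)^{d/(2\nu)}.$$

The first factor is the volume in which a dip can be hidden. The second measures the norm left over for making that dip. Set

| Smoothness | Exponent $\alpha$ | Rate $\rho_N$ |
|---|---|---|
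| $\nu<2$ | $\nu/d$ | $N^{-\alpha}$ |
| $\nu=2$ | $2/d$ | $N^{-\alpha}\sqrt{\log N}$ |
| $\nu>2$ | $\dfrac{\nu(d+4)}{d(2\nu+d)}$ | $\sigma^{(2\nu-4)/(2\nu+d)}N^{-\alpha}$ |

**Theorem 2.** *Under Assumption 1, let $k_0$ be a Matérn kernel on $\mathbb R^d$ with $\nu>0$. There are constants $0<c<C$, depending only on the kernel and $d$, such that for every compact $\mathcal X\subseteq Q$ and every admissible $\mathcal A$,*

$$c\,\mathsf V(\mathcal A)^\alpha\le\liminf_{N\to\infty}\frac{\mathcal R_N(\mathcal A)}{\rho_N}\le\limsup_{N\to\infty}\frac{\mathcal R_N(\mathcal A)}{\rho_N}\le C\,\mathsf V(\mathcal A)^\alpha.$$

*For fixed $\mathcal X$, $B$ and $\sigma$, one sequence of policies attains the upper bound for all admissible classes.*

The exponent $\alpha$ always exceeds the information-gain exponent $\nu/(2\nu+d)$. When $\mathsf V(\mathcal A_q)>0$, alignment multiplies the budget needed for a small target regret by

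$$\frac{\mathsf V(\mathcal A_q)}{\mathsf V(\mathcal B)}\le\Big(1-\min_{f\in\mathcal A_q}\frac{\|f\|^2}{B^2}\Big)^{d/(2\nu)},$$

up to constants that do not depend on the prior. Here $\mathsf V(\mathcal B)=\operatorname{vol}(\mathcal X)B^{d/\nu}$. The regret is $o(\rho_N)$ exactly when the capacity vanishes.

For the SE kernel, say that $\mathcal A$ has *order at most $p$* if, at every minimizer of every $f\in\mathcal A$, some partial derivative of order between $1$ and $p$ is nonzero. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log N$ and constants that may depend on the class.

**Theorem 3.** *Under Assumption 1, let $\mathcal X=Q$ and $k_0(x,x')=e^{-|x-x'|^2/(2\ell^2)}$.*

*(a) If $\mathcal A=\mathcal B$, or $\mathcal A=\mathcal A_q$ with $E_{\rm pref}(0)<qE_0(0)$, then $\mathcal R_N(\mathcal A)=\tilde\Theta(N^{-1/2-2/d})$.*

*(b) If $\mathcal A_q\ne\varnothing$ and $E_{\rm pref}(0)>qE_0(0)$, then $\mathcal A_q$ has order at most $p$ for some integer $p\ge1+d/2$. For every such $p$,*

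$$\mathcal R_N(\mathcal A_q)=\tilde O\Big(N^{-\frac12-\frac2d-\frac1{2d(p-1)}}\Big). \tag{5}$$

*(c) For every even $p\ge1+d/2$, there are an elicited prior and $q\in(0,1)$, with $n_0=0$, for which $\mathcal A_q$ has order at most $p$ and (5) is tight up to logarithms.*

*The policy of Section 3.3 attains all these upper bounds.*

In case (b), the ratio $\mathcal R_N(\mathcal A_q)/\mathcal R_N(\mathcal B)$ tends to zero polynomially. This replaces the inequality $U_{\rm pref}\le U_0$ by a strict separation of minimax regrets. Deciding between cases (a) and (b) requires no knowledge of $f$. When $n_0=0$, the inequality in (b) holds whenever the elicited mean is nonzero.

The policies in Theorems 2 and 3 do not consult the prior, so they keep their guarantees on $\mathcal B$ if (1) fails. The asymptotic gain is thus a property of the aligned objectives. At a finite budget the prior itself can be useful, as the next result shows.

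**Proposition 1.** *Under Assumption 1, let $\mathcal X=Q$ and suppose that $\|u\|_{C^2}\le C_0\|u\|$ on $\mathcal H$. Put $\bar E=\max_{\mathcal B}E_0$ and $\varrho=\sup\{\|u\|_{C^2}:\|u\|\le1,\ u(\mathcal Z)=0\}$. For each $N\ge1$, there are $N$ queries, determined by the prior and the initial data, such that every $f\in\mathcal A_q$ satisfies*

$$S_N\le C_d\big(C_0\sqrt{q\bar E}+B\varrho\big)N^{-2/d}.$$

Unlike $U_{\rm pref}$, this bound decreases as $q$ decreases.

Since $S_N$ is a minimum over evaluations, guarantees can be combined. Alternating any of our policies with GP-LCB retains the source bound $U_{\rm pref}(\lfloor N/2\rfloor)$ under (1). Repeating a policy $\lceil\log_2(1/\delta)\rceil$ times achieves twice its expected-regret bound with probability $1-\delta$.

## 5 Conclusion

We characterized the cost of optimizing aligned objectives for every kernel and elicited prior. For Matérn kernels, alignment rescales the budget by the plateau capacity. For the SE kernel, it improves the exponent whenever it excludes the zero function.

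**Limitations.** The results use new query rules and do not sharpen the analysis of GP-LCB itself. Like the source theorem, they concern the best evaluated point and do not identify that point. Theorem 3 leaves open the case $E_{\rm pref}(0)=qE_0(0)$, and a particular class may have a better exponent than (5). We make no computational or empirical claims.

## REFERENCES

Anonymous. Large language models as prior elicitors for sample-efficient black-box optimization. Manuscript under review, 2026.

S. Arya, G. da Fonseca, and D. Mount. Optimal area-sensitive bounds for polytope approximation. *SoCG*, 2012.

S. Astete-Morales, M.-L. Cauwet, and O. Teytaud. Analysis of different types of regret in continuous noisy optimization. arXiv:1607.06651, 2016.

G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190, 2019.

A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

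A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 12, 1999.

F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

K. Fan. Minimax theorems. *PNAS*, 39, 1953.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

D. Janz, A. Akhavan, and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

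D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. *ICML*, 2022.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. *NeurIPS*, 2018.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159, 1993.

## A Related Work

**Kernel bandits.** Scarlett et al. (2017) and Ma & Scarlett (2026) prove lower bounds for cumulative regret, and the former also treat a single recommended point. Neither criterion lower-bounds $S_N$. Our hidden-bump constructions and change of measure follow this literature. Wang et al. (2018) and Shekhar & Javidi (2022) relate these other criteria to the size of near-optimal sets, which is the closest precedent for the plateau capacity.

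**The best evaluated point.** Astete-Morales et al. (2016) distinguish this criterion from the regret of a recommendation. They note that random search achieves about $N^{-2/d}$ near a quadratic optimum. Our exponents exceed $2/d$ for the SE kernel and for $\nu>2$. For $\nu<2$, the exponent $\nu/d$ is the noise-free exponent of Bull (2011), and the contribution of Theorem 2 is the dependence on the prior and the domain.

**General complexity measures.** Theorem 1 adapts the decision-estimation approach (Foster et al., 2021; Chen et al., 2024) and exploration by optimization (Lattimore & György, 2021; Foster et al., 2022). The use of convexity to pay only a logarithmic factor in the number of decisions comes from that work. Conditioning on the optimal action goes back to Russo & Van Roy (2016). Those results control cumulative loss or a final decision. The coefficient (4) instead places a small probability of success on the same scale as the information in one observation.

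**Convex approximation.** Proximal grids are a functional version of the polytope construction of Dudley (1974). Using the Mahler volume product to gain a square root of the volume is an idea of Arya et al. (2012), which we adapt in Lemma 4.

## B Proofs for Section 4

The ball $\mathcal B$ is equicontinuous and weakly compact, hence compact in the uniform norm. We also use the following fact. For fixed $g\in\mathcal H$,

$$\sup\{|\langle u,g\rangle|:\|u\|\le2B,\ \|u\|_\infty\le\tau\}\to0\quad\text{as }\tau\to0. \tag{6}$$

This is immediate when $g$ is a finite combination of kernel sections, and such combinations are dense. Constants $c,C$ may change between occurrences.

### B.1 Proof of Theorem 1

**Lower bound.** Put $n=4(N+n_0)$. The hypothesis gives a distribution $\Pi$ such that

$$\Pi(\Delta_f(x)\le r)\le1/n,\qquad\operatorname{Var}_\Pi f(x)\le\sigma^2/n\qquad\text{for all }x. \tag{7}$$

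Let $\mathbb P_1$ be the joint law of $f\sim\Pi$ and the history produced by $f$. Under $\mathbb P_0$, draw $f\sim\Pi$ but produce the history from the mean $\bar f=\mathbb E_\Pi f$. The queries are then independent of $f$, so $\mathbb P_0(S_N\le r)\le1/4$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\sum_{t=n_0+1}^{n_0+N}\frac{\mathbb E_0(f(x_t)-\bar f(x_t))^2}{2\sigma^2}\le\frac18.$$

By Pinsker's inequality, $\mathbb P_1(S_N\le r)\le1/2$, which proves (a). In particular, (7) implies $\mathcal R_N(\mathcal F)\ge r/2$.

**Upper bound.** Write $\mathsf c=\mathsf c_r(\mathcal F)$. Let $(a,f)$ be a random valid pair with finite support. We claim that, for every positive $w$, some action has expected loss (2) at most $e^{-\mathsf c/(16\chi)}$.

By convexity, $f_a=\mathbb E[f\mid a]$ belongs to $\mathcal F$. Apply (4) to the law of $f_a$. The supremum over $x$ is attained, so some $x$ falls under one of two cases.

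*Case 1: $\mathbb P(\Delta_{f_a}(x)\le r)\ge\mathsf c$.* Validity gives

$$\mathbb E[\Delta_f(x)\mid a]\le f_a(x)-f_a(a)+r\le\Delta_{f_a}(x)+r.$$

Markov's inequality then yields $\mathbb P(\Delta_f(x)\le4r)\ge\mathsf c/2$. With $\theta=0$ the weights do not move, and the expected loss is at most $1-\mathsf c/2$.

*Case 2: $\operatorname{Var}f_a(x)\ge\sigma^2\mathsf c$.* Take $c=\mathbb Ef(x)$, $d_b=f_b(x)-c$ and $\theta_b=d_b/(2\bar\sigma^2)$. Set $\theta_b=0$ if $b$ has probability zero. Since $|f(x)|\le K$, Hoeffding's lemma shows that $z$ is sub-Gaussian with variance proxy $\bar\sigma^2$, both marginally and given $a$. Thus $\mathbb E\xi_b\le1$ for each fixed $b$, and

$$\mathbb E[\xi_a^{-1}\mid a]\le e^{-\theta_ad_a+\bar\sigma^2\theta_a^2}=e^{-d_a^2/(4\bar\sigma^2)}\le1-\frac{d_a^2}{8\bar\sigma^2}.$$

The last step uses $d_a^2\le4\bar\sigma^2$. By Cauchy–Schwarz, the expected loss is at most

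$$\big(\mathbb E\xi_a^{-1}\big)^{1/2}\Big(\sum_bw(b)\,\mathbb E\xi_b\Big)^{1/2}\le\Big(1-\frac{\mathsf c}{8\chi}\Big)^{1/2}.$$

This proves the claim.

The minimax theorem of Fan (1953) gives $\min\sup=\sup\min$ for a function that is affine in each of two arguments ranging over convex sets, provided the first set is compact and the function is lower semicontinuous on it. Apply it to distributions on $\mathcal U$, with the weak topology, and finitely supported distributions on valid pairs. Lower semicontinuity holds because (2) is a positive continuous function times the indicator of an open set. We obtain one distribution on actions with expected loss at most $e^{-\mathsf c/(16\chi)}$ against every valid pair.

To choose it measurably, note that $w\le(1+\eta)\tilde w$ implies $J_w\le\sqrt{1+\eta}\,J_{\tilde w}$. Use the distribution attached to the first such $\tilde w$ in an enumeration of the positive rational probability vectors. For small $\eta$, the loss is at most $e^{-\mathsf c/(20\chi)}$. Here $\mathsf c>0$, since (4) gives $\mathsf c\ge1/\Lambda_r$.

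Finally, fix $f$ and a valid pair $(a,f)$. Let $M_t$ equal $w_t(a)^{-1/2}$ if the first $t$ new queries all have regret above $4r$, and zero otherwise. Then $M_0=\sqrt{\Lambda_r}$ and $\mathbb EM_{t+1}\le e^{-\mathsf c/(20\chi)}\mathbb EM_t$. Since $M_N\ge\mathbf 1\{S_N>4r\}$, part (b) follows. □

### B.2 Proximal Queries and Proof of Proposition 1

**Lemma 1** (Proximal points). Let $Y\subseteq Q$ be compact and let $F$ be continuous on $Y$. Suppose that $f=F+u$ on $Y$, where $u\in C^2(Q)$ and $\|\nabla^2u\|_{\rm op}\le\lambda/2$. For $x^*\in Y$, put $y^*=x^*-\nabla u(x^*)/\lambda$ and

$$G(x)=\frac{F(x)-F(x^*)}\lambda+\frac{|x-y^*|^2-|x^*-y^*|^2}2.$$

Then, for $x\in Y$,

$$G(x)\ge\frac{f(x)-f(x^*)}\lambda+\frac{|x-x^*|^2}4. \tag{8}$$

The proximal point $x'$ with center $y$ satisfies

$$G(x')\le(y-y^*)^\top(x'-x^*),\qquad f(x')-f(x^*)\le\lambda|y-y^*|^2. \tag{9}$$

*Proof.* Expanding the squares gives

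$$\lambda G(x)=F(x)-F(x^*)+\nabla u(x^*)^\top(x-x^*)+\tfrac\lambda2|x-x^*|^2.$$

Taylor's inequality for $u$ proves (8). Comparing (3) at $x'$ and $x^*$ gives the first part of (9). The second follows from (8) and $a^\top b-|b|^2/4\le|a|^2$. □

**Lemma 2** (Proximal lists). Let $Y\subseteq Q$ be nonempty and compact, $F$ continuous on $Y$, $\lambda>0$, and $M\ge1$ an integer. There is a list of at most $M$ points of $Y$ such that, for every $A\ge1$ and every $u$ with $\|u\|_{C^2}\le A\lambda$,

$$\min_{\rm list}(F+u)-\min_Y(F+u)\le C_d\,\lambda A^3M^{-2/d}.$$

*Proof.* Include a minimizer of $F$. For each $i\ge1$ with $M_i=\lfloor2^{-i-1}M\rfloor\ge1$, divide $[-1/2,3/2]^d$ into $\lfloor M_i^{1/d}\rfloor^d$ equal cubes. Include the proximal points of their centers, with weight $\lambda_i=2^{i+1}d\lambda$. The list has at most $M$ points.

Choose $i\ge1$ with $A\le2^i\le2A$. If $M_i\ge1$, apply Lemma 1 at a minimizer of $F+u$. Its point $y^*$ lies in $[-1/2,3/2]^d$, so the error is at most $d\lambda_i/\lfloor M_i^{1/d}\rfloor^2\le C_d\lambda A(A/M)^{2/d}$. If $M_i=0$, then $M<4A$. The minimizer of $F$ has error at most $2A\lambda$, which satisfies the same bound. □

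*Proof of Proposition 1.* The components of $\phi$ are orthonormal in $\mathcal H$, and $\phi^\top v_f$ is the projection of $f$ onto their span. Hence $f_\perp=f-\phi^\top v_f$ vanishes on $\mathcal Z$ and has norm at most $B$. Also $|v_f-\bar v_{\rm pref}|^2\le E_{\rm pref}(f)\le q\bar E$. For $F=\phi^\top\bar v_{\rm pref}$, this gives $\|f-F\|_{C^2}\le C_0\sqrt{q\bar E}+B\varrho$. Apply Lemma 2 with $A=1$. If the bound is zero, evaluate a minimizer of $F$. □

### B.3 Proof of Theorem 2

We first bound the regret around a known center, then learn a center, and finally construct the hard objectives. The constants in the regret bounds depend only on the kernel and $d$. Thresholds for "large $N$" may depend on all fixed quantities.

The Matérn spectral measure $\varpi$ has density comparable to $(1+|\omega|)^{-2\nu-d}$. The squared RKHS norm on $\mathbb R^d$ is comparable to $\int(1+|\omega|^{2\nu+d})|\hat u|^2$, and restriction to $\mathcal X$ does not increase it. Every $u\in\mathcal H$ has an extension

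$$u(x)=\int e^{i\omega^\top x}b(\omega)\,\varpi(d\omega),\qquad\int|b|^2d\varpi=\|u\|^2. \tag{10}$$

See Wendland (2004, Chapter 10). We take real parts when splitting this integral.

**Lemma 3** (Known center). Fix a nonempty compact $Y\subseteq\mathcal X$, a number $V>\operatorname{vol}(Y)$, a function $g\in\mathcal H$ and $\beta>0$. For all large $n$, there is a policy with at most $n$ evaluations such that, whenever $\|f-g\|\le\beta$,

$$\mathbb E\min_tf(x_t)-\min_Yf\le C\,(V\beta^{d/\nu})^\alpha\rho_n.$$

*Proof.* Put $u=f-g$, and let $x^*$ minimize $f$ on $Y$.

*The case $\nu\le2$.* Let $T=(n/V)^{1/d}$. Split (10) into the part $u_1$ with $|\omega|\le T$ and the remainder $u_2$. Cauchy–Schwarz gives

$$\|u_2\|_\infty\le C\beta T^{-\nu},\qquad\|\nabla^2u_1\|_{\rm op}\le\lambda/2,\qquad|\nabla u_1|=o(\lambda),$$

uniformly in $u$. Here $\lambda=C\beta T^{2-\nu}$ for $\nu<2$, and $\lambda=C\beta\sqrt{\log T}$ for $\nu=2$.

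Fix $\tau>0$ so that the $2\tau$-neighborhood of $Y$ has volume at most $V$. Use as centers the points of $T^{-1}\mathbb Z^d$ within distance $\tau$ of $Y$, and evaluate their proximal points for $g$ on $Y$. For large $n$, there are at most $VT^d=n$ centers.

Apply Lemma 1 to $g+u_1$. Since $|y^*-x^*|=o(1)$, some center is within $\sqrt d/T$ of $y^*$. The regret on $Y$ is at most $d\lambda T^{-2}+2\|u_2\|_\infty$, as required.

*The case $\nu>2$.* Put

$$H=\big\lceil(\beta^2n/(\sigma^2V))^{1/(2\nu+d)}\big\rceil,\qquad\lambda=\beta H^{-\nu},\qquad k=\lceil\nu\rceil,\qquad s_*=\tbinom{k+d}d.$$

Divide $Q$ into closed cells of side $1/H$. For large $n$, at most $VH^d$ cells meet $Y$. Each will use at most $2s_*t$ evaluations, where $t=\lfloor n/(2s_*VH^d)\rfloor$. We have $t\to\infty$ and $\sigma/\sqrt t\le C\lambda$.

Rescale one such cell to $Q$, and let $Y'$ be the image of its intersection with $Y$. In the new coordinates, let $P$ be the degree-$k$ Taylor polynomial of the part of (10) with $|\omega|\le H$. Since $2<\nu<k+1$, the remainder $R=u-P$ satisfies

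$$\|R\|_{C^2}\le C\beta\Big(\int\min\{(|\omega|/H)^{2k+2},(|\omega|/H)^4\}\,d\varpi\Big)^{1/2}\le C\lambda.$$

The restrictions to $Y'$ of polynomials of degree at most $k$ form a space of dimension $s\le s_*$. Choose a basis, and choose nodes $y_1,\dots,y_s\in Y'$ that maximize its absolute evaluation determinant. Cramer's rule gives polynomials $P_i$ of degree at most $k$ such that $|P_i|\le1$ and $P=\sum_iP(y_i)P_i$ on $Y'$.

Evaluate each node $t$ times. Subtracting $g$ from the sample mean gives $u(y_i)+e_i$, where $e_i\sim\mathcal N(0,\sigma^2/t)$. With $F=g+\sum_i(u(y_i)+e_i)P_i$, we have on $Y'$

$$f-F=R-\sum_i\big(R(y_i)+e_i\big)P_i. \tag{11}$$

If $Y'$ is thin, the derivatives of the $P_i$ may be large, so we change coordinates. We use the Yomdin–Gromov algebraic lemma (see Binyamini & Novikov, 2019, §1.1.1). It states that a semialgebraic subset of a unit cube, of dimension $\mu$, is the union of the images of boundedly many maps defined on $(0,1)^\mu$, whose derivatives of order at most three are bounded by an absolute constant. The number of maps depends only on the ambient dimension and on the number and degrees of the defining polynomials.

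Apply this, after an affine rescaling, to the closed set

$$\{(x,P_1(x),\dots,P_s(x)):x\in Q,\ \max_i|P_i(x)|\le1\},$$

which has dimension at most $d$. Add dummy variables if needed, extend the maps to the closed cube, and keep their first $d$ coordinates. This yields $J\le C$ maps $\zeta_j:Q\to Q$ whose images cover $Y'$. The components of $\zeta_j$ and all the functions $P_i\circ\zeta_j$ have $C^2$ norm at most $C$.

Composed with $\zeta_j$, the right side of (11) therefore has $C^2$ norm at most $A\lambda$, where $A=C(1+\max_i|e_i|/\lambda)$ and $\mathbb EA^3\le C$. Apply Lemma 2 to $F\circ\zeta_j$ on each nonempty set $\zeta_j^{-1}(Y')$, with $M=\lfloor t/J\rfloor$. Evaluate the images of the listed points.

The policy does this in every cell, but the analysis needs only one fixed cell containing $x^*$. No union bound over cells is required. The expected regret on $Y$ is at most

$$C\lambda t^{-2/d}\le C\beta H^{2-\nu}(V/n)^{2/d}\le C(V\beta^{d/\nu})^\alpha\rho_n.\qquad\square$$

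**Upper bound.** Fix $\eta>0$. For each $g\in\mathcal B$, choose $V_g>\operatorname{vol}(\arg\min g)$ and $\beta_g>(B^2-\|g\|^2)^{1/2}$ with $V_g\beta_g^{d/\nu}\le\mathsf v(g)+\eta$. Then choose $\tau_g\in(0,\eta]$ with two properties:

- The set $Y_g=\{x:\Delta_g(x)\le6\tau_g\}$ has volume below $V_g$.
- Every $f\in\mathcal B$ with $\|f-g\|_\infty\le3\tau_g$ satisfies $\|f-g\|\le\beta_g$.

The first is possible by continuity of measure. The second follows from (6) and the identity $\|f-g\|^2=\|f\|^2-\|g\|^2-2\langle f-g,g\rangle$.

Finitely many uniform balls with centers $g$ and radii $\tau_g$ cover $\mathcal B$. Let $\tau$ be their smallest radius. Spend half of the budget on a fixed, sufficiently fine net of $\mathcal X$. By equicontinuity and Gaussian tails, the sample means give an estimate $\tilde f$ with $\|\tilde f-f\|_\infty\le\tau$, except with probability exponentially small in $N$.

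On this event, some center satisfies $\|\tilde f-g\|_\infty\le2\tau_g$. Select one. Then $\|f-g\|_\infty\le3\tau_g$, so $\|f-g\|\le\beta_g$ and $\arg\min f\subseteq Y_g$. Apply Lemma 3 with the remaining budget. For all $N\ge N(\eta)$ and $f\in\mathcal B$,

$$\frac{\mathbb ES_N}{\rho_N}\le C\Big(\eta+\sup_{g\in\mathcal B,\ \|g-f\|_\infty\le3\eta}\mathsf v(g)\Big)^\alpha+\eta. \tag{12}$$

The function $\mathsf v$ is upper semicontinuous on $\mathcal B$ in the uniform norm. Indeed, the RKHS norm is lower semicontinuous, and $\arg\min f\subseteq\{\Delta_g\le2\|f-g\|_\infty\}$. Since $\mathcal A$ is compact, the supremum of $\mathsf v$ over its $3\eta$-neighborhood tends to $\mathsf V(\mathcal A)$. Letting $\eta$ tend to zero slowly enough that $N\ge N(\eta)$ proves the upper bound. The resulting policies do not depend on $\mathcal A$.

**Lower bound.** Fix $g\in\mathcal A$ with $\mathsf v(g)>0$; if there is none, the bound is trivial. Put $V=\operatorname{vol}(\arg\min g)$, $\beta^2=B^2-\|g\|^2$ and $n=4(N+n_0)$. Choose a compact set $Y\subseteq(\arg\min g)\setminus\mathcal Z$ of volume at least $V/2$. Define

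$$\delta=\tfrac12\big(V/(2n)\big)^{1/d},\qquad h=\big(\sigma^2V/(\beta^2n)\big)^{1/(2\nu+d)}.$$

For large $N$, $\delta<h<1$ and $J=\lfloor\log_2(h/\delta)\rfloor\ge c\log N$.

Let $\varphi(x)=\exp(-|x|^2/(1-|x|^2))$ for $|x|<1$, and zero elsewhere. Then $1-\varphi(x)\ge\frac12\min\{1,|x|^2\}$. With $h_i=2^i\delta$ and a small constant $c_1$, set

$$\psi(x)=c_1\beta\times\begin{cases}\delta^\nu\varphi(x/\delta),&\nu<2,\\ J^{-1/2}\sum_{i=1}^Jh_i^2\varphi(x/h_i),&\nu=2,\\ h^\nu\varphi(x/h),&\nu>2.\end{cases}$$

In each case, $\|\psi\|_{L^2}^2\le Cc_1^2\beta^2h^{2\nu+d}\le\sigma^2V/(2n)$.

The RKHS norm of $\psi$ is at most $Cc_1\beta\le\beta/2$. For $\nu\ne2$ this follows by scaling. For $\nu=2$, put $\vartheta(\omega)=|\omega|^{2+d}|\hat\varphi(\omega)|\le C\min\{|\omega|,|\omega|^{-1}\}$. The dyadic sum $\sum_i\vartheta(h_i\omega)$ is bounded, so

$$\int|\omega|^{4+d}|\hat\psi|^2\le\frac{c_1^2\beta^2}J\int\Big(\sum_i\vartheta(h_i\omega)\Big)^2\frac{d\omega}{|\omega|^d}\le\frac{Cc_1^2\beta^2}J\sum_i\int\vartheta(h_i\omega)\frac{d\omega}{|\omega|^d}\le Cc_1^2\beta^2.$$

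Draw $y$ uniformly from $Y$, and put $f_y=g-\psi(\cdot-y)$. The support radius and the supremum of $\psi$ tend to zero. For large $N$, therefore, $f_y=g$ on $\mathcal Z$, and (6) gives $\|f_y\|^2\le\|g\|^2+\beta^2/4+o(1)\le B^2$, uniformly in $y$. Thus $f_y\in\mathcal A$.

For every $x$, we have $\operatorname{Var}f_y(x)\le2\|\psi\|_{L^2}^2/V\le\sigma^2/n$ and $\mathbb P(|x-y|<\delta)\le1/n$. If $|x-y|\ge\delta$, then, because $y$ minimizes $g$,

$$\Delta_{f_y}(x)\ge\psi(0)-\psi(x-y)\ge\frac{c_1\beta}2\times\begin{cases}\delta^\nu,&\nu<2,\\ \sqrt J\,\delta^2,&\nu=2,\\ h^{\nu-2}\delta^2,&\nu>2.\end{cases}$$

Each expression is at least $c\,\mathsf v(g)^\alpha\rho_N$. Hence (7) holds with $r$ equal to half this value. Take the lower limit in $N$ and then the supremum over $g$. □

### B.4 Proof of Theorem 3

Constants here may depend on all fixed quantities. For the SE kernel, (10) holds with a Gaussian measure $\varpi$. Each $f\in\mathcal B$ thus extends to a real-analytic function that vanishes at infinity, and its derivatives of order $j\ge1$ are bounded by $B(Cj)^{j/2}$. By Arzelà–Ascoli, uniform convergence in $\mathcal B$ implies uniform convergence of every derivative on $Q$. The space $\mathcal H$ also contains every polynomial multiple of $\Gamma(x)=e^{-|x|^2/(2\ell^2)}$ (Steinwart & Christmann, 2008, §4.4).

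**Finite order.** In case (b), $0\notin\mathcal A_q$. No member of $\mathcal A_q$ is constant, since its analytic extension vanishes at infinity. The open sets $\{(f,x):\partial^\beta f(x)\ne0\}$, over multi-indices $\beta\neq0$, therefore cover the compact set $\mathcal A_q\times Q$. A finite subcover gives a finite order $p$, which may be increased freely.

**The surrogate.** Let $k=\lceil\log N\rceil$. Divide half of the budget equally among the $(k+1)^d$ tensor Chebyshev nodes of $Q$, and let $F$ interpolate the sample means.

For large $N$, the degree-$k$ Taylor polynomial $P$ of $f$ satisfies $\|f-P\|_{C^2}\le B(C/k)^{k/2}\le1/N$. With probability at least $1-N^{-4}$, every sample mean has error at most $C\sqrt{k^{d+1}/N}$. The interpolation operator has uniform norm at most $(k+1)^d$. By Markov's polynomial inequality, each partial differentiation of $F-P$ costs a factor at most $2k^2$. On this event, for large $N$,

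$$|f-F|,\quad|\nabla(f-F)|,\quad\|\nabla^2(f-F)\|_{\rm op}\ \le\ \varepsilon:=N^{-1/2}(\log N)^{2d+5}\quad\text{on }Q. \tag{13}$$

**Lemma 4** (One trial). Assume (13), and suppose that $f$ has a minimizer $x^*$ in the interior of $Q$. Let $t$ belong to the dyadic set of Section 3.3, and let $\bar w\ge\max\{t,\operatorname{vol}W_t\}$. One trial evaluates a point of regret at most $\lambda t$ with probability at least $c\,t^{d/2}/(\sqrt{\bar w}\log N)$.

*Proof.* Take $G$ and $y^*$ from Lemma 1, and let $\bar G$ be the convex envelope of $G$ on $Q$. By (8), $\bar G(x)\ge|x-x^*|^2/4$ and $\bar G(x^*)=0$. The convex set $T=\{x\in Q:\bar G(x)\le t\}$ has nonempty interior and lies within $2\sqrt t$ of $x^*$. Since $x^*\in E$, we have $T\subseteq W_t$.

The functions $\lambda G$ and $F+\frac\lambda2|\cdot|^2$ differ by an affine function. By Carathéodory's theorem, the weighted average of $G$ over the points chosen in step 2 equals $\bar G(x)$. If $x\in T$, one of these points has $G\le t$, and hence regret at most $\lambda t$ by (8). Step 2 therefore succeeds with probability at least $c\operatorname{vol}(T)/(\bar w\log N)$.

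For step 1, let $Z=\frac t2(T-T)^\circ$, where $\circ$ denotes the polar body. Suppose that $y-y^*\in Z$ and that the proximal point $x'$ has $G(x')>t$. By convexity, $x''=x^*+t(x'-x^*)/G(x')$ lies in $T$. But (9) gives $(y-y^*)^\top(x''-x^*)\ge t$, contradicting the definition of $Z$. Let $\mathbb B$ be the unit ball. Since $y^*+\mathbb B\subseteq[-2,3]^d$, step 1 succeeds with probability at least $5^{-d}\operatorname{vol}(Z\cap\mathbb B)$.

The set $Z$ contains $(\sqrt t/8)\mathbb B$. If $Z\not\subseteq\mathbb B$, it also contains a unit vector, and convexity gives

$$\operatorname{vol}(Z\cap\mathbb B)\ge ct^{(d-1)/2}\ge ct^{d/2}/\sqrt{\bar w}.$$

Suppose instead that $Z\subseteq\mathbb B$. John's ellipsoid theorem gives $\operatorname{vol}(T)\operatorname{vol}((T-T)^\circ)\ge c_d$, so $\operatorname{vol}(T)\operatorname{vol}(Z)\ge ct^d$. The larger of $\operatorname{vol}(T)/\bar w$ and $\operatorname{vol}(Z)$ is at least their geometric mean, which is at least $ct^{d/2}/\sqrt{\bar w}$. □

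**Lemma 5** (Volume of the candidate set). Let $\mathcal A\subseteq\mathcal B$ be compact and of order at most $p\ge2$. For large $N$, every $f\in\mathcal A$ and every $t\le1/4$, (13) implies

$$\operatorname{vol}W_t\le C\varepsilon^{1/(p-1)}+C(\log N)^d\sqrt t.$$

*Proof.* There is $\eta>0$ with the following property. If $f\in\mathcal A$, $\Delta_f(x)\le\eta$ and $|\nabla f(x)|\le\eta$, then $|\partial_e^jf(x)|\ge2\eta$ for some unit vector $e$ and some $2\le j\le p$. Otherwise, compactness would give a minimizer at which all derivatives of orders $1,\dots,p$ vanish. By the uniform derivative bounds, $|\partial_e^jf|\ge\eta$ on a ball of fixed radius around $x$.

On $E$, we have $|\nabla f|\le2\varepsilon$ and $\Delta_f\le4\varepsilon$. For large $N$, a bounded number of these balls therefore cover $E$.

The one-dimensional sublevel estimate (Carbery et al., 1999) states that, if $|u^{(i)}|\ge\eta$ on an interval, then $\{|u|\le\varepsilon\}$ has length at most $C_i(\varepsilon/\eta)^{1/i}$. Apply it to $\partial_ef$, with $i=j-1$, on every chord parallel to $e$. Integration gives $\operatorname{vol}E\le C\varepsilon^{1/(p-1)}$.

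Every point of $W_t\setminus E$ is within $2\sqrt t$ of a zero of $|\nabla F|^2-\varepsilon^2$ or of $F-\min_QF-2\varepsilon$. A polynomial that vanishes identically imposes no constraint on $E$ and can be omitted. By Wongkew (1993), for $\delta\le1$, the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree at most $k'$ meets $Q$ in volume at most $C_d(k')^d\delta$. Both degrees are $O(\log N)$, which proves the lemma. □

**Upper bounds.** Assume (13). Put $\theta=0$ for part (a) and $\theta=1/(2d(p-1))$ for part (b).

Suppose first that $f$ has a minimizer on the boundary. On each facet, the policy uses Lemma 2 in dimension $d-1$, with scale $\varepsilon$ and $M=\lfloor N/(8d)\rfloor$. The regret is at most $C\varepsilon N^{-2/(d-1)}\le C\varepsilon N^{-2/d-\theta}$. For $d=1$, the policy evaluates both endpoints.

Otherwise, choose a dyadic $t$ within a factor of two of $N^{-2/d-\theta}(\log N)^{C_1}$. For part (a), take $\bar w=1$. For part (b), the condition $p\ge1+d/2$ gives $\sqrt t\le N^{-1/d}\le N^{-d\theta}$ for large $N$. Lemma 5 then allows $\bar w=N^{-d\theta}(\log N)^{C_2}$, with $C_2$ independent of $C_1$.

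In both cases, Lemma 4 shows that a trial succeeds with probability at least $(\log N)^2/N$ once $C_1$ is large enough. There are at least $cN$ trials, independent given $F$. They all fail with probability at most $N^{-4}$ for large $N$. Since regret never exceeds $2B$,

$$\mathbb ES_N\le C\varepsilon t+4BN^{-4}=\tilde O(N^{-1/2-2/d-\theta}).$$

**Lower bound in (a).** The class contains an RKHS neighborhood of zero. Put $n=4(N+n_0)$, draw $y$ uniformly from $Q$, and let

$$f_y(x)=\frac{\sigma}{d\sqrt n}\,|x-y|^2\,\Gamma(x).$$

These functions lie in a fixed finite-dimensional subspace of $\mathcal H$, so they belong to the class for large $N$. We have $|f_y|\le\sigma/\sqrt n$ and $\mathbb P(\Delta_{f_y}(x)\le r)\le C(r\sqrt n)^{d/2}$. Thus (7) holds with $r=cn^{-1/2-2/d}$.

**Part (c).** Write $x=(s+\frac12,x')$, and let $g=c_0s^p\Gamma$, with $c_0>0$ chosen so that $\|g\|=B/2$. Its minimizers form the slice $s=0$, where $\partial_s^pg\ne0$. By compactness, there is $\tau>0$ such that the members of $\mathcal B$ within uniform distance $\tau$ of $g$ form a class of order at most $p$.

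Take $n_0=0$, a fine grid $\mathcal Z$, $\hat v=v_g\ne0$ and any $D\succeq I$. Condition (1) implies $|v_f-v_g|\le\sqrt q\,B$, and hence $|f-g|\le\sqrt q\,B$ on $\mathcal Z$. By equicontinuity, a sufficiently fine grid and a small $q>0$ place $\mathcal A_q$ within distance $\tau$ of $g$. The zero function violates (1), so (5) applies. The function $g$ satisfies (1) strictly, so $\mathcal A_q$ contains an RKHS neighborhood of $g$.

Put $n=4N$, $\eta=c_1n^{-1/2}$ and $w=\eta^{1/(p-1)}$. Draw $y_1$ uniformly from $[w,2w]$ and, independently, $y'$ uniformly from $[0,1]^{d-1}$. Define

$$f_y(x)=c_0\Gamma(x)\big[s^p-py_1^{p-1}s+(p-1)y_1^p+\eta|x'-y'|^2\big].$$

The difference $f_y-g$ is $\Gamma$ times a quadratic polynomial with coefficients $O(\eta)$. For small $c_1$ and large $N$, we therefore have $f_y\in\mathcal A_q$ and $\operatorname{Var}f_y(x)\le\sigma^2/n$.

For even $p$, the monic polynomial $(s^p-ps+p-1)/(s-1)^2$ is positive on $\mathbb R$, so it has a positive minimum. By homogeneity,

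$$f_y(x)\ge c\big[w^{p-2}(s-y_1)^2+\eta|x'-y'|^2\big],\qquad\min_Qf_y=0.$$

Using $w^p=\eta w$, we obtain

$$\mathbb P(\Delta_{f_y}(x)\le r)\le C\Big(\frac r{w^p}\Big)^{1/2}\Big(\frac r\eta\Big)^{(d-1)/2}=C\,w^{-1/2}\Big(\frac r\eta\Big)^{d/2}.$$

Hence (7) holds with $r=c\,\eta\,w^{1/d}n^{-2/d}$, which has order $N^{-1/2-2/d-1/(2d(p-1))}$. □
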